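\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ex}{\mathsf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\DReg}{\text{\normalfont D-Reg}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\title{From Relative Entropy to Dynamic Regret:\\ Exact Minimax Asymptotics for Exp-Concave Losses\\ in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
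The dynamic regret achievable with exp-concave losses has recently been identified up to logarithmic factors. In this paper, we determine it up to a factor $1+o(1)$ in high dimension. Consider $T$ rounds of $\alpha$-exp-concave losses with gradients bounded by $G$, a worst-case convex domain of radius $R$ in $\R^d$, and comparators of path length at most $P$. For fixed $\alpha,G,R$, whenever $d\to\infty$ and $(1+P)/T\to0$, the minimax dynamic regret is
\[
(1+o(1))\,\frac{d}{2\alpha}\,\min_{\theta>0}\left\{\frac{(\alpha GR)^2T}{d^2}\,\theta+\ln\Bigl(1+\frac1\theta\Bigr)+\frac{P/R}{\sqrt{\theta(1+\theta)}}\right\}.
\]
No relation between $d$ and $(T,P)$ is required. The formula reduces to $\frac d{2\alpha}\ln\frac T{d^2}+3\cdot2^{-5/3}(dG^2TP^2/\alpha)^{1/3}$ for long horizons and to $G\sqrt{TR(R+P)}$ for short ones. The upper bound comes from a non-asymptotic guarantee that holds in every dimension and has no logarithm on the path-dependent term. Its learner is proper, queries one gradient per round and does not know $P$, but is not computationally efficient. The main step replaces the comparator by an unbiased Gaussian sequence, whose cost is its relative entropy from an Ornstein--Uhlenbeck prior indexed by distance travelled.
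\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a basic model of repeated decisions in an environment that may drift \citep{Hazan16}. In round $t$, a learner commits to a point $x_t$ of a convex set $\X\subset\R^d$, after which a convex loss $f_t$ is disclosed. When no single decision stays good for long, performance is measured by the dynamic regret \citep{Zinkevich03}, and bounds are stated in terms of the path length of the comparators $u_1,\dots,u_T\in\X$:
\begin{equation}
\DReg_T(u_{1:T})=\sum_{t=1}^T\bigl[f_t(x_t)-f_t(u_t)\bigr],\qquad P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}}.
\end{equation}
Unmarked norms are Euclidean.

For convex losses the optimal order is $\sqrt{T(1+P_T)}$ \citep{Zhang18}. \citet{BW21,BW22} discovered that exp-concavity permits the faster rate $T^{1/3}P_T^{2/3}$, up to logarithms and a power of $d$. \citet{Wang26} reduced dynamic regret to switching regret and obtained $O(d\log T+d^{2/3}T^{1/3}P_T^{2/3}\log^{4/3}T)$. \citet{Li26} then lowered the dimension factor to $d^{1/3}$, with the same $\log^{4/3}T$, and proved that $d^{1/3}$ is necessary. These results settle the exponents. They do not give the value of the game, since their upper and lower bounds differ by logarithms and by constants depending on the curvature and the diameter.

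In this paper, we compute that value to first order as $d\to\infty$. From \citet{Wang26} we take the idea of replacing the comparator by a random sequence with the same mean. We measure the complexity of this sequence by a relative entropy in place of a number of switches, and show that a suitable Gaussian choice loses nothing asymptotically. The contributions are the following.
\begin{itemize}
\item We give a learner whose dynamic regret is at most $1+\delta$ times the explicit expression in the abstract, plus a remainder that does not depend on $d$ (Theorem~\ref{thm:upper}). This holds for all $d$, $T$ and $P_T$. It removes the factor $d^{1/3}\log^{4/3}T$ from the path-dependent term of \citet{Wang26}, and the factor $\log^{4/3}T$ from that of \citet{Li26}.
\item We construct an oblivious adversary that forces $1-o(1)$ times the same expression (Theorem~\ref{thm:lower}).
\item Together these give the exact asymptotic minimax regret for every sublinear path budget (Theorem~\ref{thm:main}). This includes the static case, the range $T\ll d^2$, and the whole transition between the rates $T^{1/3}P^{2/3}$ and $\sqrt{TP}$.
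\end{itemize}

\section{Related Work}

\begin{table}[t]
\centering
\caption{The path-dependent term for exp-concave losses when $T\gg d^2(1+P_T)$, with $\alpha,G,R$ fixed. In the last row, $o(1)$ refers to $d\to\infty$.}
\label{tab}
\vspace{6pt}
\small
\begin{tabular}{lccc}
\toprule
Method & Regret bound & Optimal constant & Efficient\\
\midrule
\citet{Zhang25} & $\widetilde O(d\,T^{1/3}P_T^{2/3})$ & no & no\\
\citet{Wang26} & $O(d^{2/3}T^{1/3}P_T^{2/3}\log^{4/3}T)$ & no & yes\\
\citet{Li26} & $O(d^{1/3}T^{1/3}P_T^{2/3}\log^{4/3}T)$ & no & yes\\
\midrule
This work & $(3\cdot2^{-5/3}+o(1))\,(dG^2TP_T^2/\alpha)^{1/3}$ & yes & no\\
\bottomrule
\end{tabular}
\end{table}

Two lines of research are relevant: rates for curved losses, and exact solutions of online games.

\medskip\noindent\textbf{Dynamic regret for exp-concave losses.}
The first fast rates were derived from optimality conditions for the best comparator in hindsight \citep{BW21,BW22}. \citet{Zhang25} obtained a linear dependence on $d$ by using mixability and Gaussian comparators. The factor $d^{2/3}$ was reached from switching regret by \citet{Wang26} and from interval regret by \citet{WZZ26}. The closest work is that of \citet{Li26}, whose upper bound is
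\[
O\bigl(d\log^2T+\min\{d^{1/3}T^{1/3}P_T^{2/3}\log^{4/3}T,\ \sqrt{T(1+P_T)},\ T\}\bigr).
\]
For $T\gtrsim d^2$ they match it up to logarithms. We use two of their observations: isotropic smoothing of the comparator has a dimension-free cost under rank-one surrogates, and squared losses of single coordinates are hard instances. Table~\ref{tab} lists these bounds. Analyzing exponential weights through a Gaussian around the comparator is older \citep{KN04,HEK18}, and \citet{Jacobsen25} use kernels over time to control dynamic regret.

\medskip\noindent\textbf{Exact minimax values.}
The model for a sharp nonparametric constant is the theorem of \citet{Pinsker80} on estimation over ellipsoids. In OCO, \citet{Abernethy08} solve the static games with linear and with strongly convex losses. Their adversary for linear losses plays orthogonally to the past, a device that we adapt. \citet{Koolen15} solve a time-series game with squared loss and a known quadratic penalty on the comparator. A path-length budget is different, because the comparator is free to choose when to spend it.

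\section{Reduction via an Unbiased Gaussian Sequence}

This section fixes the setting and then bounds dynamic regret by a relative entropy.

\subsection{Preliminaries}

\begin{assumption}\label{as:1}
The domain $\X\subset\R^d$ is nonempty, compact and convex, and $\X\subseteq B(0,R)$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $f_t$ is differentiable with $\norm{\nabla f_t}\le G$ on $\X$, and is $\alpha$-exp-concave, meaning that $e^{-\alpha f_t}$ is concave on $\X$.
\end{assumption}

\begin{definition}
The minimax dynamic regret is
\[
\V_d(T,P)=\sup_{\X}\ \inf_{\text{learner}}\ \sup_{f_{1:T}}\ \sup_{u_{1:T}:\,P_T\le P}\E\bigl[\DReg_T(u_{1:T})\bigr],
\]
where $\X$ and $f_{1:T}$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. The learner may be randomized, may know $P$, and sees all of $f_t$ after round $t$.
\end{definition}

Multiplying decisions by $\alpha G$ and losses by $\alpha$ reduces the problem to $\alpha=G=1$ and multiplies the regret by $\alpha$. The radius and the path length become
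\[
r=\alpha GR,\qquad p=\alpha GP_T\quad(\text{or }p=\alpha GP\text{ for a budget }P).
\]
\emph{All algorithms and proofs are written in these units.} Concavity of $e^{-f_t}$ then gives
\begin{equation}\label{eq:tangent}
0<e^{f_t(x)-f_t(u)}\le1+\inner{\nabla f_t(x)}{x-u}\qquad(x,u\in\X).
\end{equation}
For real $T>0$ and $p\ge0$, define
\begin{equation}\label{eq:Phi}
K(s,p)=\frac d2\ln\Bigl(1+\frac{r^2}{sd}\Bigr)+\frac{rp}{2\sqrt{s(s+r^2/d)}},\qquad
\Phi_d(T,r,p)=\min_{s>0}\Bigl\{\frac{sT}2+K(s,p)\Bigr\}.
\end{equation}
The objective is strictly convex and diverges at $0$ and $\infty$, so it has a unique minimizer $s_*(p)$. The substitution $\theta=sd/r^2$ turns $\Phi_d/\alpha$ into the expression in the abstract. Since $K(s,p)\le(r^2+rp)/(2s)$ and $s_*T/2\le\Phi_d$,
\begin{equation}\label{eq:sqrt}
\Phi_d(T,r,p)\le\sqrt{T(r^2+rp)},\qquad s_*(p)\le2\sqrt{(r^2+rp)/T}.
\end{equation}
The choice $s=d/T+(dp^2/(4T^2))^{1/3}$ gives
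\begin{equation}\label{eq:curved}
\Phi_d(T,r,p)\le\frac d2\Bigl[1+\ln\Bigl(1+\frac{r^2T}{d^2}\Bigr)\Bigr]+\frac3{2^{5/3}}(dTp^2)^{1/3}.
\end{equation}

\subsection{Reducing Dynamic Regret to Relative Entropy}

\noindent\textbf{Sequences with few switches.}
\citet{Wang26} replace $u_{1:T}$ by an unbiased random sequence with mean squared error at most $\eps^2$ and at most $p/\eps$ expected switches. Each switch costs $O(d\log^2T)$ and the error costs $O(T\eps^2)$. This is wasteful in two ways. A switch is charged as if all $d$ coordinates had to be learned afresh. The error is charged in Euclidean norm, although \eqref{eq:tangent} involves only one direction per round.

\medskip\noindent\textbf{Technical contributions.}
We use a prior that forgets gradually, at a rate proportional to the movement of the comparator. A \emph{clock} is a sequence $0=\tau_1\le\dots\le\tau_T$. A sequence $w_{1:T}$ is \emph{compatible} with the clock if $\norm{w_t}\le r$ and $\norm{w_t-w_{t-1}}\le\tau_t-\tau_{t-1}$ for all $t$. Given $s,v>0$, put
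\[
\sigma=s+\min\Bigl\{\frac{r^2}d,v\Bigr\},\qquad
\kappa=\sqrt{\frac{r^2}{\sigma^2}+\frac ds\Bigl(1-\frac s\sigma\Bigr)^2},
\]
and let $\pi$ be the centered Gaussian law of $V_{1:T}\in(\R^d)^T$ with
\begin{equation}\label{eq:prior}
\Cov(V_t,V_{t'})=\sigma\exp\bigl(-|\tau_t-\tau_{t'}|/(\kappa\sigma)\bigr)\,I.
\end{equation}

\begin{lemma}\label{lem:gauss}
For every compatible $w_{1:T}$ there is a law $\nu$ of $V_{1:T}$ such that, for all $t$,
\[
\E_\nu V_t=w_t,\qquad\Cov_\nu(V_t)=sI,\qquad\text{and}\qquad
\KL(\nu\|\pi)\le K(s,\tau_T)+\frac{r^2+r\tau_T}{2v}.
\]
\end{lemma}

The usual quadratic surrogate has a curvature that deteriorates with the diameter, which would spoil the constant. We use one that is quadratic only near zero. For $\delta\in(0,1/8]$, let
\[
H(a)=\begin{cases}a^2/2,&|a|\le\delta,\\ \delta|a|-\delta^2/2,&|a|>\delta,\end{cases}
\qquad\psi(a)=a-(1-2\delta)H(a),\qquad\eta=1-3\delta.
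\]

\begin{lemma}\label{lem:sur}
If $a+b>-1$, then $\ln(1+a+b)\le\psi(a)+b+b^2/(2\delta)$.
\end{lemma}

We run exponential weights with this surrogate. Starting from $\pi_1=\pi$, the procedure outputs $m_t$, receives a vector $h_t$, and updates:
\begin{equation}\label{eq:ew}
m_t=\E_{\pi_t}V_t,\qquad d\pi_{t+1}\propto\exp\bigl(\eta\,\psi(\inner{h_t}{m_t-V_t})\bigr)\,d\pi_t.
\end{equation}

\begin{theorem}\label{thm:red}
There is a universal constant $c_0\in(0,1/6400]$ with the following property. Let $\pi$ be any Gaussian law with $\Cov_\pi(V_t)\preceq2c_0\delta^4I$ for all $t$, and let $\norm{h_t}\le8$. Then for every $w_{1:T}$ and every law $\nu$ with $\E_\nu V_t=w_t$ and $\Cov_\nu(V_t)\preceq sI$, procedure \eqref{eq:ew} satisfies
\[
\sum_{t=1}^T\psi(\inner{h_t}{m_t-w_t})\le\frac{\KL(\nu\|\pi)}\eta+\frac s2\sum_{t=1}^T\norm{h_t}^2.
\]
\end{theorem}

\noindent\textbf{Remark.}
For $\norm{h_t}\le1$, Lemma~\ref{lem:gauss} and Theorem~\ref{thm:red} produce the two terms of \eqref{eq:Phi}. The learning rate $\eta$ can be close to $1$ for any diameter because the posterior stays log-concave and narrow in every direction. The remaining difficulty is that the learner does not know the clock.

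\section{Methods}

Specifying the exact rounds at which the comparator moves would cost a factor $\log T$. We therefore aggregate over coarse clocks, which advance only between the cells of an adaptive partition. Movement inside a cell is handled by gradient descent on a small ball. The total cost of both devices is independent of $d$.

\subsection{The Learner and Its Guarantee}

A \emph{bisection partition} of $\{1,\dots,T\}$ is obtained by repeatedly splitting intervals of length $\ell\ge2$ into a left part of length $\lceil\ell/2\rceil$ and a right part of length $\lfloor\ell/2\rfloor$. An expert $\ex$ is specified by an accuracy $\delta\in\{2^{-3},2^{-4},\dots\}$, an integer $M\ge1$, a bisection partition $I_1,\dots,I_N$ in time order, and integers $k_2,\dots,k_N\ge0$. Its initial weight is
\begin{equation}\label{eq:weight}
W_1^\ex=\delta\,2^{-M}\,2^{-(2N-1)}\prod_{j=2}^N2^{-k_j-1}.
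\end{equation}
These weights sum to at most $1$, since a splitting tree with $N$ leaves has a prefix code with one bit for each of its $2N-1$ nodes.

The clock of $\ex$ is constant on each cell and increases by $k_j\delta\sqrt{M/T}$ on entering $I_j$. The expert sets $v=c_0\delta^4$ and $s=\min\{s_*(\tau_T),v\}$. It maintains $m_t$ by \eqref{eq:ew} with the prior \eqref{eq:prior}. It also maintains a vector $z_t$, which is reset to $0$ at the start of each cell $I$ and, within $I$, follows
\begin{equation}\label{eq:ogd}
z_{t+1}=\Pi_{B(0,|I|^{-1/2})}\bigl(z_t-h_t/|I|\bigr),
\end{equation}
where $\Pi$ denotes Euclidean projection. Algorithm~\ref{alg} combines the experts. Its weight update is the Prod rule \citep{CMS07}, and the correction that defines $h_t$ is due to \citet{CO18} and \citet{Cutkosky20}. We omit the superscript $\ex$ on quantities internal to an expert.

\begin{algorithm}[t]
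\caption{Aggregation over clocks (in units with $\alpha=G=1$)}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T$, domain $\X$, radius $r$.
\State Initialize all experts, with weights \eqref{eq:weight}.
\For{$t=1,\dots,T$}
\State Each expert forms $y_t=m_t+z_t$ and proposes $x_t^\ex=\Pi_\X(y_t)$.
\State Play $x_t=\sum_\ex W_t^\ex x_t^\ex/\sum_\ex W_t^\ex$ and observe $g_t=\nabla f_t(x_t)$.
\For{each expert $\ex$}
\State Set $c_t=\inner{g_t}{x_t-x_t^\ex}$, $\;W_{t+1}^\ex=W_t^\ex(1+c_t/2)$, and $D_t=1+c_t+c_t^2/8$.
\State Let $n_t$ be the unit vector along $y_t-x_t^\ex$, or $0$ if $y_t=x_t^\ex$.
\State Set $h_t=\bigl(g_t-\min\{0,\inner{g_t}{n_t}\}\,n_t\bigr)/D_t$ and apply \eqref{eq:ew} and \eqref{eq:ogd}.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:tangent}, $c_t>-1$, so the weights stay positive and $D_t\ge1/8$. The countable average $x_t$ lies in $\X$ because $\X$ is compact and convex.

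\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, under Assumptions~\ref{as:1} and~\ref{as:2}, Algorithm~\ref{alg} satisfies
\[
\alpha\,\DReg_T(u_{1:T})\le(1+\delta)\,\Phi_d(T,r,p)+C\left(\frac{1+(Tp^2)^{1/3}}\delta+\frac{r^2+rp}{\delta^4}\right)
\]
simultaneously for all $u_{1:T}\in\X^T$ and all $\delta\in(0,1]$. Here $r=\alpha GR$ and $p=\alpha GP_T$.
\end{theorem}

\noindent\textbf{Remark.}
Fix $\alpha,G,R$ and take $\delta=1$. By \eqref{eq:sqrt}, \eqref{eq:curved} and $p\le2rT$, the regret in every dimension is
\[
O\Bigl(\min\Bigl\{d\log(2+T/d^2)+d^{1/3}T^{1/3}P_T^{2/3},\ \sqrt{T(1+P_T)}\Bigr\}\Bigr).
\]
\citet{Li26} ask whether one gradient per round suffices to attain all branches of their bound. Theorem~\ref{thm:upper} shows that it does when computation is unrestricted.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $\alpha,G,R>0$. Along any sequence of triples $(d,T,P)$ with $d\to\infty$ and $(1+P)/T\to0$,
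\[
\alpha\,\V_d(T,P)\ge(1-o(1))\,\Phi_d(T,\alpha GR,\alpha GP).
\]
\end{theorem}

\noindent\textbf{Remark.}
The hard domain is a ball intersected with a small cube. The comparator is built from past and future noise, and the part built from future noise is what the learner cannot predict. The squared norm of this part is lowered from $r^2$ to nearly $0$, which produces the logarithm in \eqref{eq:Phi}. On the way it is held at one critical level, where the whole path budget is spent.

\subsection{The Minimax Value}

The two bounds combine into the main result. We write $A\sim B$ for $A/B\to1$.

\begin{theorem}\label{thm:main}
Fix $\alpha,G,R>0$. Along any sequence with $d\to\infty$ and $(1+P)/T\to0$,
\[
\V_d(T,P)\sim\frac1\alpha\,\Phi_d(T,\alpha GR,\alpha GP),
\]
and Algorithm~\ref{alg} attains this value without knowing $P$. In particular,
\[
\V_d(T,P)\sim\begin{cases}
\dfrac d{2\alpha}\ln\dfrac T{d^2}+\dfrac3{2^{5/3}}\Bigl(\dfrac{dG^2TP^2}\alpha\Bigr)^{1/3}&\text{if }\dfrac T{d^2(1+P)}\to\infty,\\[12pt]
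G\sqrt{TR(R+P)}&\text{if }\dfrac T{d^2(1+P)}\to0.
\end{cases}
\]
\end{theorem}

\noindent\textbf{Remark.}
The dimension may grow arbitrarily slowly or quickly relative to $T$. Equivalently, for each $\eps>0$ there is a $d_0=d_0(\eps,\alpha GR)$ such that $\alpha\V_d/\Phi_d\in[1-\eps,1+\eps]$ whenever $d\ge d_0$ and $T\ge d_0(1+P/R)$.

\section{Theoretical Analysis}

We prove Lemma~\ref{lem:gauss} and Theorems~\ref{thm:upper} and~\ref{thm:lower} here. The remaining proofs are in Appendix~\ref{app}. In all proofs, $O(\cdot)$ hides universal constants only.

\subsection{Proof of Lemma~\ref{lem:gauss}}

Let $L=\tau_T$, and let $w:[0,L]\to B(0,r)$ be the piecewise linear curve with $w(\tau_t)=w_t$. By compatibility it is well defined and $\norm{w'}\le1$. The prior $\pi$ is the law, at the times $\tau_1,\dots,\tau_T$, of the stationary process
\[
dV=-\frac V{\kappa\sigma}\,d\tau+\sqrt{2/\kappa}\,dB,\qquad V(0)\sim\mathcal N(0,\sigma I),
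\]
where $B$ is a standard Brownian motion in $\R^d$. Let $\nu$ be the law, at the same times, of $w+U$, where
\[
dU=-\frac U{\kappa s}\,d\tau+\sqrt{2/\kappa}\,dB,\qquad U(0)\sim\mathcal N(0,sI).
\]
Since $U$ is stationary, $\nu$ has the required means and covariances.

Both processes have diffusion coefficient $\sqrt{2/\kappa}$ and affine drifts with bounded coefficients. By Girsanov's theorem \citep[Chapter~7]{LS01}, the relative entropy of their path laws is that of their initial laws, plus $\kappa/4$ times the integral of the mean squared difference of the drifts. The initial term is
\[
\frac12\Bigl[\frac{\norm{w_1}^2+sd}\sigma-d+d\ln\frac\sigma s\Bigr].
\]
At the point $w+U$, the drifts differ by $w'+\frac w{\kappa\sigma}-\frac1\kappa(\frac1s-\frac1\sigma)U$. The mean square of this vector is
\[
\norm{w'}^2+\frac{2\inner w{w'}}{\kappa\sigma}+\frac1{\kappa^2}\Bigl[\frac{\norm w^2}{\sigma^2}+\frac ds\Bigl(1-\frac s\sigma\Bigr)^2\Bigr]\le2+\frac{2\inner w{w'}}{\kappa\sigma}.
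\]
So the drift contributes at most $\kappa L/2+(\norm{w_T}^2-\norm{w_1}^2)/(4\sigma)$. Restricting to finitely many times does not increase relative entropy, and $\norm{w_1}^2+\norm{w_T}^2\le2r^2$. Hence
\begin{equation}\label{eq:kl}
\KL(\nu\|\pi)\le\frac12\Bigl[\frac{r^2+sd}\sigma-d+d\ln\frac\sigma s\Bigr]+\frac{\kappa L}2.
\end{equation}

Write $\bar\sigma=s+r^2/d$. If $r^2/d\le v$, then $\sigma=\bar\sigma$ and $\kappa=r/\sqrt{s\bar\sigma}$, and the right side of \eqref{eq:kl} equals $K(s,L)$. Otherwise $\max\{s,v\}<\sigma<\bar\sigma$. The bracket in \eqref{eq:kl} is then at most $r^2/v+d\ln(\bar\sigma/s)$, and
\[
\kappa\le\frac rv+\sqrt{\frac ds\Bigl(1-\frac s{\bar\sigma}\Bigr)}=\frac rv+\frac r{\sqrt{s\bar\sigma}}.
\]
This gives the claim in both cases.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $u_{1:T}$ and let $M=1+\lfloor(Tp^2)^{1/3}\rfloor$. For an interval $I$, let $p_I$ be the path length of $(u_t)_{t\in I}$. The next lemma is an instance of the adaptive subdivision of \citet{BS67}. A similar stopping rule is used by \citet{BW21}.

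\begin{lemma}\label{lem:part}
There is a bisection partition with $N\le1+7M$ cells, each satisfying $|I|\,p_I^2\le1$. If $Tp^2\le1$, it has $N=1$.
\end{lemma}

\noindent\textbf{Choice of the expert.}
Take this partition and any $\delta\in\{2^{-3},2^{-4},\dots\}$. Let $w_t=u_{\min I_j}$ for $t\in I_j$, and set
\[
k_j=\Bigl\lceil\norm{u_{\min I_j}-u_{\min I_{j-1}}}\big/\bigl(\delta\sqrt{M/T}\bigr)\Bigr\rceil.
\]
Then $w_{1:T}$ is compatible with the clock of the resulting expert $\ex$. Since $p\le\sqrt{M^3/T}$, we have $\sum_jk_j\le M/\delta+7M$.

Let $L=\tau_T$. If $N=1$, then $L=0$. Otherwise $Tp^2>1$, so $M\le2(Tp^2)^{1/3}$ and $L\le p+7\delta\sqrt{M^3/T}\le p+7\cdot2^{3/2}\delta p$. In both cases,
\begin{equation}\label{eq:code}
L\le(1+20\delta)p,\qquad\ln(1/W_1^\ex)=O(M/\delta).
\end{equation}

\noindent\textbf{Decomposition of the regret.}
Let $\hat g_t=D_th_t$. By construction, $\norm{\hat g_t}\le1$, $\inner{\hat g_t}{n_t}\ge0$, and $\hat g_t-g_t$ is a nonnegative multiple of $n_t$. The projection satisfies $\inner{n_t}{x_t^\ex-u_t}\ge0$. Therefore
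\[
\inner{g_t}{x_t^\ex-u_t}\le\inner{\hat g_t}{x_t^\ex-u_t}\le\inner{\hat g_t}{y_t-u_t}=D_t(a_t+b_t),
\]
where $a_t=\inner{h_t}{m_t-w_t}$ and $b_t=\inner{h_t}{z_t-(u_t-w_t)}$. Using \eqref{eq:tangent}, then $1+c_t\le D_t$, then Lemma~\ref{lem:sur}, we get
\begin{equation}\label{eq:dec}
f_t(x_t)-f_t(u_t)\le\ln\bigl(1+c_t+D_t(a_t+b_t)\bigr)\le\ln D_t+\psi(a_t)+b_t+\frac{b_t^2}{2\delta}.
\end{equation}

\noindent\textbf{Aggregation.}
The definition of $x_t$ gives $\sum_\ex W_t^\ex\inner{g_t}{x_t-x_t^\ex}=0$, so the total weight never changes. Hence $\sum_t\ln(1+c_t/2)\le\ln(1/W_1^\ex)$.

Let $c_t^-=\max\{-c_t,0\}\in[0,1)$. From $D_t=(1+c_t/2)^2-c_t^2/8$ we obtain
\[
\ln D_t\le2\ln(1+c_t/2)-(c_t^-)^2/8.
\]
From $D_t\ge\max\{1/8,1-c_t^-\}$ we obtain $\norm{h_t}\le1/D_t\le\min\{8,1+8c_t^-\}$. Thus
\[
\frac s2\norm{h_t}^2\le\frac s2+40s\,c_t^-\le\frac s2+3200s^2+\frac{(c_t^-)^2}8.
\]
Since $6400s\le6400v\le\delta$, summing the last two displays gives
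\begin{equation}\label{eq:agg}
\sum_{t=1}^T\Bigl(\ln D_t+\frac s2\norm{h_t}^2\Bigr)\le2\ln\frac1{W_1^\ex}+(1+\delta)\frac{sT}2.
\end{equation}

\noindent\textbf{Movement inside a cell.}
On a cell $I$ of length $\ell$, the sequence $\tilde u_t=u_t-w_t$ starts at $0$ and satisfies $\norm{\tilde u_t}\le p_I\le\ell^{-1/2}$. Hence $|b_t|\le16\ell^{-1/2}$ and $\sum_{t\in I}b_t^2\le256$. With $z_{t+1}$ given by \eqref{eq:ogd}, before any reset,
\[
b_t\le\frac\ell2\bigl(\norm{z_t-\tilde u_t}^2-\norm{z_{t+1}-\tilde u_t}^2\bigr)+\frac{32}\ell.
\]
For $t,t+1\in I$ we also have $\norm{z_{t+1}-\tilde u_{t+1}}^2-\norm{z_{t+1}-\tilde u_t}^2\le4\ell^{-1/2}\norm{u_{t+1}-u_t}$. Telescoping gives $\sum_{t\in I}b_t\le2\sqrt\ell\,p_I+32\le34$. Summing over cells,
\begin{equation}\label{eq:fast}
\sum_{t=1}^T\Bigl(b_t+\frac{b_t^2}{2\delta}\Bigr)=O(M/\delta).
\end{equation}

\noindent\textbf{Combining the terms.}
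The prior variance is $\sigma\le2v$, so Theorem~\ref{thm:red} and Lemma~\ref{lem:gauss} bound $\sum_t\psi(a_t)$. Together with \eqref{eq:code}--\eqref{eq:fast} and $1+\delta\le1/\eta$, they give
\[
\DReg_T(u_{1:T})\le\frac1\eta\Bigl[\frac{sT}2+K(s,L)+\frac{r^2+rL}{2v}\Bigr]+O(M/\delta).
\]
If $s=s_*(L)$, then $sT/2+K(s,L)=\Phi_d(T,r,L)$. Otherwise $s=v<s_*(L)$, so $sT/2\le\Phi_d(T,r,L)$ and $K(s,L)\le(r^2+rL)/(2v)$. By \eqref{eq:Phi} and \eqref{eq:code}, $\Phi_d(T,r,L)\le(1+20\delta)\Phi_d(T,r,p)$. Therefore
\[
\DReg_T(u_{1:T})\le\frac{1+20\delta}{1-3\delta}\,\Phi_d(T,r,p)+O\Bigl(\frac M\delta+\frac{r^2+rp}{\delta^4}\Bigr).
\]
For a target accuracy $\delta'\in(0,1]$, apply this with the power of two $\delta\in(\delta'/64,\delta'/32]$. The leading factor is then at most $1+\delta'$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $\eps\in(0,1/8]$. Limits are taken along the given sequence, with $\eps$ and $r$ fixed. We construct a random instance whose horizon, radius and path length are at most $\Lambda T$, $\Lambda r$ and $\Lambda p$, where $\Lambda=1+O(\eps)$. We show that, far enough along the sequence, every learner has expected regret at least $(1-O(\eps))\Phi_d(T,r,p)$ on it.

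This suffices. The construction allows real $T$, so we may apply it to $(T,r,p)/\Lambda$ and pad the horizon with zero losses. By \eqref{eq:Phi} and concavity of the logarithm, $\Phi_d(T/\Lambda,r/\Lambda,p/\Lambda)\ge\Lambda^{-2}\Phi_d(T,r,p)$. Letting $\eps\to0$ then proves the theorem.

\medskip\noindent\textbf{An integral form of $\Phi_d$.}
Let $s=s_*(p)$ and $\sigma(E)=s+E/d$ for $E\in[0,r^2]$. By \eqref{eq:sqrt}, $\bar\sigma=\sigma(r^2)\to0$. Define
\[
E_*=\frac{sd\,r^2}{2sd+r^2},\qquad m_*=2p\sqrt{E_*(1-E_*/r^2)}.
\]
Note that $\frac13\min\{sd,r^2\}\le E_*\le\min\{sd,r^2/2\}$. Let $\mu$ be Lebesgue measure on $[0,r^2]$ plus an atom of mass $m_*$ at $E_*$. Substitution gives $\sigma(E_*)=2s\bar\sigma/(s+\bar\sigma)$ and $m_*/\sigma(E_*)=rp/\sqrt{s\bar\sigma}$. Hence
\begin{equation}\label{eq:mu}
\int\frac{d\mu}{\sigma}=2K(s,p),\qquad
\int\frac{d\mu}{\sigma^2}=\frac{r^2}{s\bar\sigma}+\frac{rp\,(s+\bar\sigma)}{2(s\bar\sigma)^{3/2}}=-2\,\partial_sK(s,p)=T.
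\end{equation}
The last equality is the first-order condition for $s_*$.

\medskip\noindent\textbf{Levels.}
List in decreasing order the numbers $E_*(1-\eps)^k$, $k\in\mathbb Z$, that lie in $[\eps E_*,r^2]$. Insert $Q=\lfloor m_*/(\eps E_*)\rfloor$ extra copies of $E_*$. Call the result $E_1\ge\dots\ge E_J$, and write $\sigma_j=\sigma(E_j)$. We claim that
\begin{equation}\label{eq:riemann}
\sum_{j=1}^J\frac{\eps E_j}{\sigma_j^k}=(1+O(\eps))\int\frac{d\mu}{\sigma^k},\qquad k=1,2.
\end{equation}
Each distinct level represents the interval $((1-\eps)E_j,E_j]$, on which $\sigma$ varies by a factor $1+O(\eps)$. The extra copies represent the atom. Three pieces of $\mu$ are left over. The top interval has length at most $\eps r^2$, and it contributes at most an $\eps$ fraction because $\sigma^{-k}$ is decreasing. The bottom interval and the remainder of the atom each have mass at most $\eps E_*$. Since $\sigma\le2s$ on $[0,E_*]$, each contributes at most $\eps E_*s^{-k}\le4\eps\int_0^{E_*}\sigma^{-k}\,dE$. This proves \eqref{eq:riemann}.

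\medskip\noindent\textbf{Blocks and noise.}
The game has $J$ blocks, and block $j$ has $\ell_j=\lceil\eps E_j/\sigma_j^2\rceil$ rounds. We have $E_j/\sigma_j\ge\frac\eps6\min\{d,r^2/s\}\to\infty$ and $\sigma_j\le\bar\sigma\to0$. So $\min_j\ell_j\to\infty$, and \eqref{eq:mu} and \eqref{eq:riemann} give $\sum_j\ell_j\le(1+O(\eps))T$ eventually.

Let $i(t)$ cycle through the coordinates $1,\dots,d$, let $\mathbf 1_i$ be the $i$th basis vector, and let $\zeta_t$ be independent uniform signs. Put
\[
\xi_j=\ell_j^{-1/2}\sum_{t\in\text{block }j}\zeta_t\mathbf 1_{i(t)}.
\]
The coordinates of $\xi_j$ are independent and symmetric. Their variances sum to $1$ and are at most $\bar v=1/d+1/\min_j\ell_j$, which tends to $0$. Each fourth moment is at most three times the squared variance. Thus, for any fixed subspace $S$,
\begin{equation}\label{eq:noise}
\E(\norm{\xi_j}^2-1)^2\le3\bar v,\qquad\E\norm{\xi_j}_\infty^4\le3\bar v,\qquad\E\norm{\Pi_S\xi_j}^2\le\bar v\dim S.
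\end{equation}

\medskip\noindent\textbf{Centers and directions.}
Choose an integer $q$, depending only on $\eps$, with $\sum_{k>q}\sqrt\eps\,(1-\eps)^{k/2}\le\eps$. Set $\bar x_1=0$. At block $j$, let $S_j$ be the span of the following vectors, ignoring indices below $1$:
\[
\bar x_{j-q},\dots,\bar x_j;\qquad\omega_{j-q},\dots,\omega_{j-1};\qquad\mathbf 1_i\ \text{ for each $i$ with }|\bar x_{j,i}|>\eps.
\]
Let $\xi_j'=\xi_j-\Pi_{S_j}\xi_j$ and
\[
\omega_j=\begin{cases}\xi_j'/\max\{1,\norm{\xi_j'}\},&\norm{\xi_j'}_\infty\le\eps^2/r,\\0,&\text{otherwise}.\end{cases}
\]
For $j<J$, set
\[
\bar x_{j+1}=\lambda_j\bigl(\bar x_j+\sqrt{\eps E_j}\,\omega_j\bigr),\qquad
\lambda_j=\sqrt{\frac{r^2-E_{j+1}}{r^2-(1-\eps)E_j}}\in(0,1].
\]
The vector $\omega_j$ has norm at most $1$, is orthogonal to $\bar x_j$, and vanishes on coordinates where $|\bar x_{j,i}|>\eps$. The increment $\sqrt{\eps E_j}\,\omega_j$ is at most $\eps$ in every other coordinate. By induction,
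\[
\norm{\bar x_j}^2\le r^2-E_j,\qquad\norm{\bar x_j}_\infty\le2\eps.
\]
In particular, $\dim S_j\le2q+1+r^2/\eps^2$.

The subspace $S_j$ is determined by earlier blocks, and given those blocks $\omega_j$ is an odd function of $\xi_j$. So $\omega_j$ has conditional mean zero. By \eqref{eq:noise}, $\norm{\xi_j'}\to1$ and $\norm{\xi_j'}_\infty\to0$ in probability, uniformly in $j$. The variable $\inner{\xi_j}{\omega_j}=\inner{\xi_j'}{\omega_j}$ is therefore nonnegative and tends to $1$ in probability. Eventually,
\begin{equation}\label{eq:corr}
\E\inner{\xi_j}{\omega_j}\ge1-\eps\quad\text{for all }j,\qquad\E\inner{\xi_j}{\omega_k}=0\quad\text{for all }k>j.
\end{equation}

\medskip\noindent\textbf{The comparator.}
During block $j$ the comparator is $u^{(j)}=\bar x_j+e_j$, where
\[
e_j=\sqrt{\eps E_j}\,\sum_{k=j}^J(1-\eps)^{(k-j)/2}\,\omega_k.
\]
The vectors $\bar x_j$ and $\omega_k$, $j\le k\le\min\{j+q,J\}$, are pairwise orthogonal. The terms of $e_j$ with $k>j+q$ have total norm at most $\eps\sqrt{E_j}$. Hence, for all real $A,B$ and every outcome of the signs,
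\begin{equation}\label{eq:pyth}
\norm{A\bar x_j+Be_j}\le(1+\eps)\sqrt{A^2(r^2-E_j)+B^2E_j}.
\end{equation}
Also $\norm{e_j}_\infty\le\sqrt\eps\,r\cdot(2/\eps)\cdot(\eps^2/r)\le\eps$. So the comparator always lies in
\[
\X=B\bigl(0,(1+\eps)r\bigr)\cap[-3\eps,3\eps]^d.
\]

The definitions give $u^{(j)}=\bar x_{j+1}/\lambda_j+\sqrt{(1-\eps)E_j/E_{j+1}}\;e_{j+1}$. If $E_{j+1}=(1-\eps)E_j$, then $u^{(j+1)}=u^{(j)}$. In the other $Q$ transitions, $E_{j+1}=E_j=E_*$ and
\[
u^{(j+1)}-u^{(j)}=-(\lambda_j^{-1}-1)\,\bar x_{j+1}+(1-\sqrt{1-\eps})\,e_{j+1}.
\]
Here $0\le\lambda_j^{-1}-1\le\eps E_*/(2(r^2-E_*))$ and $1-\sqrt{1-\eps}\le(1+\eps)\eps/2$. By \eqref{eq:pyth}, the path length is always at most
\[
Q\,(1+\eps)^2\,\frac\eps2\sqrt{\frac{E_*}{1-E_*/r^2}}\le(1+\eps)^2p.
\]

\medskip\noindent\textbf{The losses.}
In round $t$ of block $j$, let
\[
f_t(x)=\frac\rho2\bigl(x_{i(t)}-\bar x_{j,i(t)}-\zeta_t\bigr)^2,\qquad\rho=(1+5\eps)^{-2}.
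\]
On $\X$ the residual in parentheses is at most $1+5\eps$ in absolute value. Thus $\norm{\nabla f_t}\le1$ and $\nabla^2f_t\succeq\nabla f_t\nabla f_t^\top$, so Assumption~\ref{as:2} holds. Neither the losses nor the comparator depend on the learner.

The sign $\zeta_t$ is independent of $(x_t,\bar x_j)$, so $\E f_t(x_t)\ge\rho/2$. The comparator's loss is $\frac\rho2(e_{j,i(t)}-\zeta_t)^2$. Each coordinate occurs at most $\ell_j/d+1$ times in block $j$. By \eqref{eq:corr} and \eqref{eq:pyth}, the expected regret of the block, divided by $\rho$, is at least
\begin{align*}
\sqrt{\ell_j}\;\E\inner{\xi_j}{e_j}-\frac12\Bigl(\frac{\ell_j}d+1\Bigr)\E\norm{e_j}^2
&\ge(1-\eps)\frac{\eps E_j}{\sigma_j}-(1+\eps)^2\Bigl[\frac{\eps E_j}{2\sigma_j^2}\cdot\frac{E_j}d+E_j\Bigr]\\
&\ge(1-O(\eps))\,\frac{\eps E_j}{2\sigma_j}+\frac s2\cdot\frac{\eps E_j}{\sigma_j^2}.
\end{align*}
The last step uses $E_j/d=\sigma_j-s$, and $E_j\le\eps^2E_j/\sigma_j$, which holds once $\bar\sigma\le\eps^2$. Summing over $j$ and applying \eqref{eq:riemann} and \eqref{eq:mu}, the expected regret is at least
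\[
(1-O(\eps))\Bigl(K(s,p)+\frac{sT}2\Bigr)=(1-O(\eps))\,\Phi_d(T,r,p).
\]
For each learner, some fixed outcome of the signs attains at least this average.\qed

\section{Conclusion}

We have determined the minimax dynamic regret for exp-concave losses, including its leading constant, as the dimension grows and for every sublinear path budget. A single scalar minimization describes the static, curved and square-root regimes and the transitions between them. The upper bound prices an unbiased Gaussian version of the comparator by relative entropy, and the lower bound shows that an adversary can extract this price in full.

Three questions are not settled here. Algorithm~\ref{alg} is not efficient, and we do not know whether a polynomial-time learner attains the same constant. In fixed dimension the remainder in Theorem~\ref{thm:upper} need not be negligible, so our bounds do not identify the constant there. Finally, $\V_d$ is a worst case over domains, and a particular domain may have a smaller value.

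\section*{AI Use Statement}

The results, proofs and text of this paper were produced by an AI system.

\appendix
\section{Proofs}\label{app}

This appendix proves Theorems~\ref{thm:red} and~\ref{thm:main}, and then Lemmas~\ref{lem:sur} and~\ref{lem:part}.

\subsection{Proof of Theorem~\ref{thm:red}}

We use three classical facts.
\begin{enumerate}
\item An affine image of a log-concave random vector is log-concave \citep{Prekopa73}.
\item If the density of $Z$ is the standard Gaussian density times a log-concave function, then $\Cov(Z)\preceq I$ \citep{BL76}.
\item There is a universal $C_1$ such that every log-concave real variable $a$ with $\E a^2=\varsigma^2>0$ satisfies $\E e^{|a|/(C_1\varsigma)}\le2$ \citep{Borell74}.
\end{enumerate}
The third fact implies $\E[|a|^3e^{|a|}]\le C_2\varsigma^3$ whenever $\varsigma\le1/(2C_1)$, with $C_2$ universal.

We first show that each normalizing constant in \eqref{eq:ew} is at most $1$. Under $\pi$, write $V_{1:T}$ as an affine function of a standard Gaussian vector $Z$. Since $\psi$ is concave, passing to $\pi_t$ multiplies the density of $Z$ by a log-concave function. Under $\pi_t$, the variable $a=\inner{h_t}{m_t-V_t}$ is therefore centered and log-concave, with variance
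\[
\varsigma^2\le h_t^\top\Cov_\pi(V_t)\,h_t\le128c_0\delta^4.
\]
Put $y=\eta\psi(a)$. The bounds $\frac{a^2}2-\frac{|a|^3}{2\delta}\le H(a)$ and $0\le H(a)\le\min\{a^2/2,|a|\}$ give
\[
y\le\eta a-\frac{\eta(1-2\delta)}2a^2+\frac{|a|^3}{2\delta},\qquad y^2\le\eta^2a^2+2|a|^3,\qquad|y|\le2|a|,\qquad y\le|a|.
\]
Insert these into $e^y\le1+y+y^2/2+|y|^3e^{\max\{y,0\}}/6$. Since $1-2\delta-\eta=\delta\le1/8$ and $\eta\ge1/2$,
\[
e^y\le1+\eta a-\frac\delta4a^2+\frac1\delta|a|^3e^{|a|}.
\]
For a small enough universal $c_0$, we have $\varsigma\le\min\{1/(2C_1),\delta^2/(4C_2)\}$. Then
\[
\E_{\pi_t}e^y\le1-\delta\varsigma^2/4+C_2\varsigma^3/\delta\le1.
\]

Now hold the realized $m_{1:T}$ and $h_{1:T}$ fixed, and let $F=\eta\sum_t\psi(\inner{h_t}{m_t-V_t})$. The product of the normalizing constants is $\E_\pi e^F$, so $\E_\pi e^F\le1$. The variational inequality $\E_\nu F\le\KL(\nu\|\pi)+\ln\E_\pi e^F$ gives $\E_\nu F\le\KL(\nu\|\pi)$. Finally, $\psi'$ is $1$-Lipschitz and $\E_\nu V_t=w_t$, so
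\[
\E_\nu\psi(\inner{h_t}{m_t-V_t})\ge\psi(\inner{h_t}{m_t-w_t})-\frac s2\norm{h_t}^2.
\]
Summing over $t$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $p=\alpha GP$, $\Phi=\Phi_d(T,r,p)$, $s=s_*(p)$ and $\bar\sigma=s+r^2/d$. The bound of Theorem~\ref{thm:upper} is nondecreasing in the path length. By Theorem~\ref{thm:lower}, the first claim follows if the remainder in Theorem~\ref{thm:upper} is $o(\Phi)$ for each fixed $\delta$.

By \eqref{eq:sqrt}, $\bar\sigma\to0$. Since $d\ln(\bar\sigma/s)\ge d(1-s/\bar\sigma)=r^2/\bar\sigma$,
\[
2\Phi\ge sT+\frac{r^2}{\bar\sigma}+\frac{rp}{\sqrt{s\bar\sigma}}\ge\max\Bigl\{\frac{r^2+rp}{\bar\sigma},\ \Bigl(\frac{r^2Tp^2}{\bar\sigma}\Bigr)^{1/3}\Bigr\}.
\]
The second inequality uses $s\le\bar\sigma$ and $A+B\ge(AB^2)^{1/3}$ for $A,B\ge0$. As $r$ is fixed, each of $1$, $r^2+rp$ and $(Tp^2)^{1/3}$ is $o(\Phi)$, as required.

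For the two special cases, let $A=r^2T/d^2$, $B=p/r$ and $\theta=sd/r^2$. The definition of $\Phi$ and the first-order condition read
\[
\frac{2\Phi}d=A\theta+\ln\Bigl(1+\frac1\theta\Bigr)+\frac B{\sqrt{\theta(1+\theta)}},\qquad
A=\frac1{\theta(1+\theta)}+\frac{B(1+2\theta)}{2(\theta(1+\theta))^{3/2}}.
\]
So $A/(1+B)$ is a convex combination of two fixed functions of $\theta$, each decreasing from $\infty$ to $0$.

If $A/(1+B)\to0$, then $\theta\to\infty$, and
\[
\frac{2\Phi}d\ge A\theta+\frac{1+B}{1+\theta}\ge(2-o(1))\sqrt{A(1+B)}.
\]
This matches \eqref{eq:sqrt}, so $\Phi\sim\sqrt{T(r^2+rp)}$.

If $A/(1+B)\to\infty$, then $\theta\to0$ and $A\to\infty$. For fixed $\eps\in(0,1)$ we have $\ln(1/\theta)\ge\ln(\eps A)-\eps A\theta$. Eventually, therefore,
\[
\frac{2\Phi}d\ge\ln(\eps A)+(1-\eps)\Bigl(A\theta+\frac B{\sqrt\theta}\Bigr)\ge\ln(\eps A)+(1-\eps)\frac3{2^{2/3}}(AB^2)^{1/3}.
\]
Since $\eps$ is arbitrary, this matches \eqref{eq:curved}, so $\Phi\sim\frac d2\ln(T/d^2)+3\cdot2^{-5/3}(dTp^2)^{1/3}$. Dividing by $\alpha$ gives the stated formulas.\qed

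\subsection{Proof of Lemma~\ref{lem:sur}}

The function $y-\ln(1+y)$ vanishes at $0$. Its derivative $y/(1+y)$ has the sign of $y$ and absolute value at least $\min\{|y|,\delta\}/(1+\delta)$. Hence $y-\ln(1+y)\ge(1-\delta)H(y)$ for all $y>-1$. The function $\sqrt{2H}$ is $1$-Lipschitz, so
\[
2H(a)\le\bigl(\sqrt{2H(a+b)}+|b|\bigr)^2\le\frac{2H(a+b)}{1-\delta}+\frac{b^2}\delta.
\]
It follows that $(1-\delta)H(a+b)\ge(1-2\delta)H(a)-b^2/(2\delta)$. Taking $y=a+b$ gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:part}}

Start from $\{1,\dots,T\}$ and bisect any interval with $|I|\,p_I^2>1$. The process stops because singletons have $p_I=0$, and it makes no split if $Tp^2\le1$.

The intervals at depth $i$ are disjoint, number at most $2^i$, and have length at most $\lceil T2^{-i}\rceil$. One that is split has length at least $2$, hence length at most $2T2^{-i}$, and so it has $p_I>(2T2^{-i})^{-1/2}$. Using $p\sqrt T\le M^{3/2}$, the number of splits satisfies
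\[
N-1\le\sum_{i\ge0:\,2^i\le M}2^i+\sum_{i:\,2^i>M}\sqrt2\,M^{3/2}\,2^{-i/2}\le2M+\frac{\sqrt2\,M}{1-2^{-1/2}}\le7M.
\]
This proves the lemma.\qed

\end{document}
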